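# Probabilistic $k^m$-anonymity in the Plane: A Honeycomb Approximation Threshold for Region Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location records are often anonymized by merging cell towers into regions. Under probabilistic $k^m$-anonymity, a random set of places visited by one person must then match at least $k$ records, with a prescribed confidence. This relaxation makes anonymity cheap to check. We ask what it does for the problem of choosing the regions.

We measure a partition by its largest region radius and compare it with the best unrestricted partition of confidence $\sigma_0$. The algorithm need only deliver confidence $(1-\varepsilon)\sigma_0$. For sets of exactly $m$ places, a scaled and shifted hexagonal grid gives contiguous regions and a ratio arbitrarily close to $(4/\sqrt3)\,m/\varepsilon$. Unless P = NP, this is optimal as $\varepsilon\to0$, including the constant, for $m\ge2$, $\sigma_0<1$ and all sufficiently large $k$. If all sizes up to $m$ are protected at once and contiguity is not required, the best ratio in the same regime is $\Theta(m/\varepsilon)$. The lower bound rests on a honeycomb theorem for cells of bounded radius, which we prove without any convexity assumption.

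## I. INTRODUCTION

A few visited places often identify a person in a large location dataset. The $k^m$-anonymity model [1] counters this by requiring any $m$ items of a record to occur together in at least $k$ records. Ács, Achara and Castelluccia [2] require this only with probability $\sigma$ over the adversary's knowledge, so that it can be tested by sampling. They apply their model to call records by greedily merging neighboring cell towers, with no generalization hierarchy, and they note that the result need not be close to optimal.

This suggests a question. *How close to the best map can an efficient algorithm come, if it may give up a little confidence?*

We answer it for the worst-case localization error, that is, the largest radius of a region. One might expect a good algorithm to bend its boundaries around the places where people move. In the worst case, and for large $k$, this gains nothing to first order: it suffices to fit the size and position of a regular hexagonal grid.

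*Contributions:* Let the benchmark have confidence $\sigma_0$ and the output confidence $\sigma=(1-\varepsilon)\sigma_0$. Put $\lambda=4/\sqrt3$.

1) For itemsets of size $m$, a shifted honeycomb attains a ratio arbitrarily close to $\lambda m/\varepsilon$, with contiguous regions (Theorem 1). For all sizes up to $m$ at once, we obtain $O(m/\varepsilon)$ without contiguity (Theorem 2). Neither bound depends on $k$ or on the size of the data.

2) Among partitions of the plane into piecewise regular cells of radius at most 1, the honeycomb has the least perimeter per unit area (Theorem 3).

3) For $m\ge2$, $\sigma_0<1$, small $\varepsilon$ and a large enough constant $k$, the ratio $(1-o(1))\lambda m/\varepsilon$ is NP-hard to achieve against the best unrestricted partition (Theorem 4). For $\sigma_0=1$ and $\sigma\ge0.98$, a lower bound of order $m/\varepsilon$ holds for all $k,m\ge2$, even against a contiguous benchmark (Theorem 5).

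## II. RELATED WORK

Terrovitis et al. [1] introduce $k^m$-anonymity with generalization hierarchies. Our privacy model and notion of contiguity come from [2]. The error measured there is an average distance, whereas ours is a maximum. We know of no earlier approximation bounds for choosing planar regions in this model when $m\ge2$.

With one location per person, the problem is $r$-gather clustering, which has constant-factor approximations [3], also under connectivity constraints [4]. In the plane it is hard to approximate within $\sqrt{13}/2$ [5]. Du et al. [6] give constant upper and lower bounds for minimizing the largest population of a region. In contrast, two locations per person already rule out every constant factor (Corollary 1).

Shifting a grid is a classical technique [7], and Theorem 1 uses the standard analysis of padded random partitions [8]. Our main point is that this simple method has the optimal constant, much as a random assignment does for certain constraint problems [9].

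The honeycomb theorem for cells of equal area is due to L. Fejes Tóth in the convex case and to Hales [10] in general. Analogues are known for Cheeger constants [11] and Dirichlet eigenvalues [12]. We borrow their scheme of charging each cell for its number of sides and summing with Euler's formula. For cells of radius at most 1, Hales' theorem gives a total cell perimeter of at least $2\cdot12^{1/4}/\sqrt\pi\approx2.10$ per unit area. We need the sharp value $\lambda\approx2.31$, for which we know no reference.

## III. MODEL

Let $I$ be a finite set of distinct rational points in the plane, called *towers*. A dataset $D$ is a multiset of at least $k$ nonempty subsets of $I$, called *records*. At least one record has $m$ or more towers. As in [2], $\Omega_\ell$ is the set of $\ell$-itemsets contained in some original record, and $B_\ell$ is uniform on $\Omega_\ell$.

A *generalization* $R$ is a partition of $I$ into *regions*, and $R(i)$ is the region of tower $i$. Its *radius* is the least $r$ such that each region lies in a closed disc of radius $r$. It is *contiguous* if the closed Voronoi cells of each region have a connected union.

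A record *supports* an itemset $x$ under $R$ if it meets $R(i)$ for every $i\in x$. We call $x$ *safe* if at least $k$ records support it.

**Definition 1.** Put $\mathrm{conf}_\ell(R)=\Pr[B_\ell\text{ is safe}]$.

- $\mathrm{opt}_m(\sigma)$ is the least radius of a generalization with $\mathrm{conf}_m\ge\sigma$.
- $\mathrm{opt}_{\le m}(\sigma)$ is the least radius of one with $\mathrm{conf}_\ell\ge\sigma$ for all $\ell\le m$.

The second condition is the $\sigma$-$k^m$-anonymity of [2]. The first protects a single size, a special case of the size-dependent guarantees also proposed there. Both minima range over all partitions, and $\mathrm{opt}_m\le\mathrm{opt}_{\le m}$.

Throughout, $0<\sigma<\sigma_0\le1$ and $\varepsilon=1-\sigma/\sigma_0$. Running times are for fixed $m$, so that $\Omega_\ell$ can be listed and confidences computed exactly.

## IV. ANONYMIZATION ALGORITHMS

### A. The shifted honeycomb

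Let $\Lambda_a$ be the lattice of centers of a tiling by regular hexagons of circumradius $a$.

**Algorithm 1** (accuracy $\eta>0$)

1. If the partition into singletons has $\mathrm{conf}_m\ge\sigma$, return it.
2. Let $a$ be a rational between a quarter and a half of the least distance between towers. Let $J=\lceil(1+\eta)\lambda m/(\eta\varepsilon)\rceil$.
3. For each of the $J^2$ shifts in $(\Lambda_a/J)/\Lambda_a$, group the towers by the shifted hexagons and split each group into contiguous components. Return the result if $\mathrm{conf}_m\ge\sigma$.
4. Multiply $a$ by $1+\eta$ and go to step 3.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$ and $1/\eta$. It returns a contiguous generalization with $\mathrm{conf}_m\ge\sigma$ and radius at most*
$$(1+\eta)^2\,\frac{\lambda m}{\varepsilon}\,\mathrm{opt}_m(\sigma_0).$$

*Proof:* First, the towers in any closed disc form a contiguous set. Let $c$ be the center, $i$ a tower in the disc, and $y$ a point of the segment $ic$. A tower nearest to $y$ is within $|i-y|+|y-c|=|i-c|$ of $c$. So the Voronoi cells of the towers in the disc cover all these segments.

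Let $R^*$ attain $r=\mathrm{opt}_m(\sigma_0)$, and enclose each of its regions in a disc of radius $r$. If step 1 fails, some region of $R^*$ has two towers, so initially $a\le r$. It suffices to show that step 3 succeeds whenever $a\ge(1+\eta)\lambda mr/\varepsilon$.

Under a uniform continuous shift, a disc of radius $\rho$ meets a hexagon boundary with probability
$$1-\Big(1-\frac{2\rho}{\sqrt3\,a}\Big)_+^2\le\frac{\lambda\rho}{a}.$$
Such a shift is a uniform discrete shift plus a vector of length at most $a/J$. Hence a random discrete shift cuts a disc of radius $r$ with probability at most $\lambda(r/a+1/J)\le\varepsilon/m$.

If the disc of $R^*(i)$ is uncut, then $R(i)\supseteq R^*(i)$ by the first paragraph. So each $m$-itemset that is safe under $R^*$ stays safe with probability at least $1-\varepsilon$. Some shift therefore has $\mathrm{conf}_m\ge(1-\varepsilon)\sigma_0=\sigma$. ∎

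### B. All sizes at once

A shift that suits one size may not suit another, and summing the losses over all sizes gives only $O(m^2/\varepsilon)$. We avoid this by choosing the boundaries locally, with the following rounding theorem of Karp et al. [13].

*Suppose that in each column of a real matrix $A$, the positive entries sum to at most $\Delta>0$ and the negative entries to at least $-\Delta$. Then any vector $y$ can be rounded in polynomial time, each coordinate up or down, to an integer vector $\hat y$ with $(A\hat y)_j<(Ay)_j+\Delta$ for all $j$.*

**Theorem 2.** *For an absolute constant $C$, one can find a $\sigma$-$k^m$-anonymous generalization, not necessarily contiguous, of radius at most $C(m/\varepsilon)\,\mathrm{opt}_{\le m}(\sigma_0)$. The time is polynomial in the input size and $1/\varepsilon$.*

*Proof:* Call $x$ *covered at distance $d$* if at least $k$ records each have a tower within $\ell_\infty$-distance $d$ of every item of $x$. Compute the least $d$ at which every $B_\ell$ is covered with probability at least $\sigma_0$. Then $d\le2\,\mathrm{opt}_{\le m}(\sigma_0)$. If $d=0$, return the singletons. Otherwise rescale so that $d=1$, and let $B'_\ell$ be $B_\ell$ conditioned on being covered.

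*A random partition.* Fix an integer $J$. For $c\in\mathbb Z^2$, let $S_c(r)$ be the closed square with center $2Jc$ and half-side $r$. Choose the $r_c$ independently and uniformly in $\{J,\dots,2J-1\}$, and set
$$A_c=S_c(r_c)\setminus\bigcup_{c'}S_{c'}(r_{c'}),\qquad A_c^-=S_c(r_c-1)\setminus\bigcup_{c'}S_{c'}(r_{c'}+1).$$
Here $c'$ ranges over the four lexicographically earlier points with $\|c-c'\|_\infty=1$. The sets $A_c$ partition the plane, and $A_c$ contains the unit neighborhood of $A_c^-$. So a covered itemset is safe unless it meets some $A_c$ and misses $A_c^-$. Let $f_{\ell,c}$ be the probability that $B'_\ell$ does so for a given $c$.

The vectors of five half-sides that define $A_c$ and $A_c^-$ have total variation distance at most $5/J$. Since $A_c^-\subseteq A_c$, a fixed itemset meets $A_c$ and misses $A_c^-$ with probability at most $5/J$, whatever its size. This probability is zero unless the itemset meets $S_c(2J-1)$, and each point lies in at most four such squares. Thus, with $\tau=20m/J$,
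$$\sum_c\mathbb Ef_{\ell,c}\le\tau\ \text{ for all }\ell,\qquad\sum_\ell\mathbb Ef_{\ell,c}\le\tau\ \text{ for all }c.\tag{1}$$

*Fixing the choices.* Only $O(|I|)$ indices matter. We fix the variables in nine rounds, one for each residue class of $\mathbb Z^2$ modulo 3. In a round, assign each $c$ to the unique $u$ in the class with $\|c-u\|_\infty\le1$. No other variable of the class affects $f_{\ell,c}$.

Keep a value $v$ of $r_u$ if $\sum_\ell\mathbb E[f_{\ell,c}\mid r_u=v]\le18\tau$ for all nine $c$ assigned to $u$. By Markov's inequality, at least half the values are kept.

Form a matrix with a column for each kept pair $(u,v)$. Its entry in row $\ell$ is the sum of $\mathbb E[f_{\ell,c}\mid r_u=v]$ over these nine $c$. It also has the entry $-162\tau$ in an extra row indexed by $u$. Let $y$ be the uniform distribution on the kept values of each $u$, so that row $\ell$ has value at most $2\tau$.

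Round $y$ with $\Delta=162\tau$. The extra rows force at least one value to be selected for each $u$, and we fix $r_u$ to one of them. Now (1) holds for the conditional expectations, with $164\tau$ in place of $\tau$.

After nine rounds, $\sum_cf_{\ell,c}\le164^9\cdot20m/J$ for every $\ell$. This is at most $\varepsilon$ for some $J=O(m/\varepsilon)$, and each $A_c$ has radius at most $2\sqrt2J$. ∎

## V. OPTIMALITY OF THE HONEYCOMB

### A. A single polygon

We use the classical isoperimetric inequality: a closed rectifiable curve of length $P$, simple or not, has signed area at most $P^2/4\pi$. Put $\mu=\lambda/8=1/(2\sqrt3)$.

**Lemma 1.** *Let a closed polygon in a unit disc, possibly self-intersecting, have length $P\ge2$ and signed area $A$. Mark any $n$ sides, and let $b$ be the total length of the others. Then*
$$P+\frac b2-\lambda A\ge\frac{\pi\mu}{3}(6-n).$$

*Proof:* Write the marked lengths as $2\sin(\theta_j/2)$ with $0\le\theta_j\le\pi$, and put $P^*=b+\sum\theta_j\ge2$. The line of a marked side is within $\cos(\theta_j/2)$ of the center of the disc. Summing triangles with apex at the center gives
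$$A\le A_0:=\tfrac12\Big(b+\sum\sin\theta_j\Big).$$

Next replace each marked side by an arc of radius 1 and angle $\theta_j$, on the side that adds signed area $(\theta_j-\sin\theta_j)/2$. The new curve has length $P^*$, so the isoperimetric inequality gives
$$A\le A_0-\frac{P^*(2\pi-P^*)}{4\pi}.$$
Use the first bound if $P^*\ge2\pi$. Otherwise use the second, with $\lambda P^*/4\pi\ge\mu$. In both cases
$$\lambda A\le\lambda A_0-\mu(2\pi-P^*).\tag{2}$$

Let $g(\theta)=2\sin(\theta/2)-(\lambda/2)\sin\theta$. Then $g(\pi/3)=0$ and, with $c=\cos(\theta/2)$,
$$g'(\theta)-\mu=\lambda\big(\tfrac{\sqrt3}2-c\big)\big(c+\tfrac{\sqrt3}4\big).$$
This has the sign of $\theta-\pi/3$, so $g(\theta)\ge\mu(\theta-\pi/3)$ on $[0,\pi]$. Also $(3-\lambda)/2>\mu$. By (2),
$$P+\frac b2-\lambda A\ge\sum g(\theta_j)+\frac{3-\lambda}2\,b+\mu(2\pi-P^*)\ge\mu\Big(2\pi-\frac{n\pi}3\Big).\qquad∎$$

### B. Partitions

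A *cell* is the closure of a bounded open set whose boundary consists of finitely many segments and circular arcs. It need not be convex or connected.

**Theorem 3.** *If a square $Q$ of side $L$ is divided into finitely many cells, each contained in a unit disc, then their perimeters sum to at least $\lambda L^2-2L$.*

The constant is sharp, since a regular hexagon of circumradius 1 has perimeter $\lambda$ times its area.

*Proof:* The cell boundaries form a plane graph. In a subgraph containing $\partial Q$, call a point a *node* if it lies on $\partial Q$ or has degree at least 3. Call the subgraph *admissible* if the nodes on each bounded face lie in a unit disc. The whole graph is admissible. Let $\Gamma$ be a minimal admissible subgraph.

Deleting a bridge preserves admissibility. So does deleting all components except that of $\partial Q$, which only fills holes in faces. Hence $\Gamma$ is connected and bridgeless. Its nodes divide $\Gamma\setminus\partial Q$ into paths, which we call *arcs*, and each arc separates two distinct faces.

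Two faces $F,F'$ share at most one arc. Otherwise, draw a Jordan curve through $F$ and $F'$ that crosses $\Gamma$ only twice, once in each of two shared arcs. It encloses a node, because the arcs are distinct. As $\Gamma$ is bridgeless, a path inside the curve joins the two crossings. Delete everything else inside the curve. This divides its interior between $F$ and $F'$, and gives neither a new node. The smaller graph is admissible, a contradiction.

Now replace each arc by its chord. The counterclockwise boundary walk of a bounded face $F$ becomes a closed polygon in a unit disc, with length $P_F$ and signed area $A_F$. The sum $\sum P_F$ is at most the original total perimeter. Each chord is traversed once in each direction, so $\sum A_F=L^2$.

Call $F$ *large* if $P_F\ge2$, and *small* otherwise. A small face has $\lambda A_F\le\lambda P_F^2/4\pi\le P_F/2$. Mark the chords between two large faces, and define $n_F,b_F$ as in Lemma 1. The adjacency graph of the large faces is simple and planar, so $\sum_{\rm large}(6-n_F)\ge0$. Their unmarked sides border small faces or lie on $\partial Q$, so $\sum_{\rm large}b_F\le\sum_{\rm small}P_F+4L$. Lemma 1 gives
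$$\sum_F(P_F-\lambda A_F)\ge-\tfrac12\sum_{\rm large}b_F+\tfrac12\sum_{\rm small}P_F\ge-2L.\qquad∎$$

### C. Regions separated by gaps

**Lemma 2.** *Let $K\ge3$ be an integer and $0<\delta\le K^{-2K^2-1}$. Let $U_1,U_2,\dots$ be finitely many sets, each a finite union of closed squares and each contained in a unit disc. Suppose that their open $\delta$-neighborhoods are disjoint and lie in a square $Q$ of side $L$. Then the area $V$ of $Q\setminus\bigcup U_i$ satisfies*
$$V/\delta\ge\lambda(1-29/K)L^2-6L.$$

*Proof:* We may assume $V\le\lambda\delta L^2$. By the coarea formula, for some $t\in(0,\delta)$ the closed $t$-neighborhoods of the $U_i$ have total perimeter $S\le V/\delta\le\lambda L^2$. Call the components of their interiors *cores*. We turn the cores into a partition of $Q$ with little extra perimeter.

*Discarding tiny cores.* The intervals $(\rho/K,\rho K]$ with $\rho=K^{-2j}$ and $1\le j\le K^2$ are disjoint. Choose $\rho$ so that the cores with perimeter in its interval have total perimeter at most $S/K^2$. Discard all cores of perimeter at most $\rho K$. Area is at most perimeter squared, so the discarded area is at most
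$$(\rho/K)S+\rho K\cdot S/K^2=2\rho S/K.$$
The number of remaining cores is $N\le S/(\rho K)$. Since $\delta\le\rho/K$, the part of $Q$ outside them, the *void*, has area $V'\le3\lambda\rho L^2/K$.

*Filling the void.* By averaging, some translate of a square grid of mesh $\rho$ has length at most $2V'/\rho$ in the void, and shares no segment with a core boundary. It cuts the void into connected open pieces. A piece *touches* a core if they share a boundary of positive length.

- A piece touching no core becomes a cell.
- A piece touching one or two cores joins the one with the longest shared boundary. Apart from grid lines and $\partial Q$, this does not increase that core's perimeter.
- At most $2N$ pieces touch three or more cores, since the contact graph is planar and bipartite. For each of them, make its whole grid square, intersected with $Q$, a new cell. Each adds at most $8\rho$ to the total perimeter.

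The total perimeter is now at most
$$S+4V'/\rho+4L+16\rho N\le S+28\lambda L^2/K+4L.$$
Each cell has radius at most $1+\delta+\sqrt2\rho\le1+1/K$. By Theorem 3, rescaled, the total perimeter is at least $\lambda(1-1/K)L^2-2L$. The claim follows from $S\le V/\delta$. ∎

We need a discrete form. Write $Z=h\mathbb Z^2\cap[0,L)^2$.

**Definition 2.** A number $p\in(0,1)$ is a *loss rate* for $\alpha$ if, for some rational $h\in(0,1/2)$ and all large $L$, the following holds. Whenever $G\subseteq Z$ is colored so that each color class lies in a disc of radius $\alpha$, and points of different colors are more than $2-2h$ apart, we have $|G|\le(1-p)|Z|$.

**Lemma 3.** *(a) For each $\eta\in(0,1)$ and all large $\alpha$, the number $(1-\eta)\lambda/\alpha$ is a loss rate for $\alpha$. (b) For every $\alpha>0$, each positive $p<1-(1+1/\alpha)^{-2}$ is a loss rate for $\alpha$.*

*Proof:* Replace each point of $G$ by a square of side $h$ centered at it, and scale by $1/(\alpha+h)$. The color classes become sets $U_i$ in unit discs. With $\delta=(1-2h)/(\alpha+h)$, their $\delta$-neighborhoods are disjoint and lie in a square of side $(L+4)/(\alpha+h)$. The $U_i$ cover a fraction $|G|/|Z|-o(1)$ of this square as $L\to\infty$. Also $\delta\to1/\alpha$ as $h\to0$.

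For (a), apply Lemma 2 with $K>29/\eta$. For (b), each $U_i$ has area at most $\pi$. By the Brunn–Minkowski inequality, its $\delta$-neighborhood has at least $(1+\delta)^2$ times its area. ∎

## VI. HARDNESS

**Theorem 4.** *For each $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Fix $m\ge2$ and $0<\sigma<\sigma_0<1$ with $\varepsilon\le\varepsilon_0$. For every sufficiently large constant $k$, depending on these parameters, it is NP-hard to distinguish*
$$\mathrm{opt}_{\le m}(\sigma_0)\le1\qquad\text{from}\qquad\mathrm{opt}_m(\sigma)>(1-\eta)\frac{\lambda m}{\varepsilon}.$$

Since $\mathrm{opt}_m\le\mathrm{opt}_{\le m}$, this bounds the approximation ratio for both versions of the problem.

The idea is to place many towers at each site. Given a solution to an NP-hard problem, many overlapping unit discs can share these towers, each receiving a useful portion. If there is no solution, only one region can make use of a site. Regions must then leave gaps between them, and Lemma 3 applies.

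### A. Two ingredients

We use the following consequence of the PCP theorem [14]. There is $\gamma_0>0$ such that, for a family of triples, it is NP-hard to distinguish two cases: some 2-coloring leaves no triple monochromatic, or every 2-coloring leaves at least a fraction $\gamma_0$ monochromatic. Families may have repeated members.

The next lemma is a weak form of known hardness results for rainbow coloring [15]. We derive it with the Abbott–Moser product [16].

**Lemma 4.** *For every $q$ there are constants $d$ and $\gamma_1>0$ such that, for a family $E$ of $d$-subsets of a set $X$, it is NP-hard to distinguish:*

- *Yes: $X$ has a $q$-coloring in which every member of $E$ contains all colors.*
- *No: there are no two disjoint subsets of $X$ that each meet more than a fraction $1-\gamma_1$ of $E$.*

*Proof:* Let $(X_0,E_0)$ be a family of triples as above. From a family $(X,E)$, form one on $X_0\times X$ whose members are all sets $\bigcup_{v\in e}\{v\}\times e_v$ with $e\in E_0$ and $e_v\in E$. In the Yes case, the product coloring doubles the number of colors present in every member.

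In the No case, suppose that every 2-coloring of $X$ leaves at least a fraction $\beta$ of $E$ monochromatic. In a 2-coloring of $X_0\times X$, each fiber $v$ has at least a fraction $\beta/2$ of $E$ monochromatic in one color $c(v)$. Applying the hypothesis on $E_0$ to $c$ shows that at least a fraction $\gamma_0(\beta/2)^3$ of the new family is monochromatic.

Start from $(X_0,E_0)$, iterate a constant number of times, and merge surplus colors. Let $2\gamma_1$ be the final fraction. If two disjoint sets each missed less than a fraction $\gamma_1$, coloring by membership in one of them would leave less than $2\gamma_1$ monochromatic. ∎

**Lemma 5.** *Fix $m\ge2$, $p\in(0,1)$ and $h,\alpha,\gamma>0$. For all large $L$ there is a nonempty $T\subseteq Z^m$ such that:*

- *(T1) If $G_1,\dots,G_m\subseteq Z$ each have density at most $1-p$, then at most a fraction $(1-p)^m+\gamma$ of $T$ lies in $G_1\times\dots\times G_m$.*
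- *(T2) Any two members of $T$ are more than $2\alpha+1$ apart in some coordinate.*

*Proof:* Let $n=|Z|$ and $b=\lceil2m/\gamma^2\rceil$, and draw $bn$ independent uniform tuples. By Hoeffding's inequality and a union bound, (T1) with $\gamma/2$ in place of $\gamma$ fails with probability at most $(2/e)^{mn}$.

A disc of radius $2\alpha+1$ contains at most $c$ lattice points, with $c$ independent of $L$. As $m\ge2$, the expected number of pairs violating (T2) is at most $(bn)^2(c/n)^2=b^2c^2$. So some outcome satisfies the stronger (T1) and has at most $2b^2c^2$ such pairs. Deleting one tuple from each pair changes all fractions by $O(1/n)$. ∎

### B. The reduction

**Proposition 1.** *Let $m\ge2$ and $0<\sigma<\sigma_0<1$. Let $p$ be a loss rate for $\alpha$ with $\sigma_0(1-p)^m<\sigma$, and let $1\le\alpha'<\alpha$. For every sufficiently large constant $k$, it is NP-hard to distinguish $\mathrm{opt}_{\le m}(\sigma_0)\le1$ from $\mathrm{opt}_m(\sigma)>\alpha'$.*

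*Proof:* We allow coincident towers and prove the gap $\alpha$. Moving each tower by at most $\iota$ changes every radius by at most $\iota$. A small perturbation and a rescaling therefore give distinct towers and the gap $\alpha'$.

*Constants.* Choose $\gamma>0$ with $\sigma_0+2\gamma<1$ and
$$(\sigma_0+2\gamma)\big((1-p)^m+2\gamma\big)+\gamma<\sigma.\tag{3}$$
Fix $h$, $L$ and $T$ from Definition 2 and Lemma 5. Let $W=\{w\in h\mathbb Z^2:|w|\le1\}$, and take an instance $(X,E)$ of Lemma 4 with $q=|W|$. Choose integers $M,t,t'$ with
$$mqd(1-\gamma_1)^{M-1}\le\gamma,\qquad qM2^{md}\le\gamma t,\qquad\frac t{t+t'}\in[\sigma_0+\gamma,\ \sigma_0+2\gamma].$$
Let $k\ge(t+1)qM$. None of these constants depends on $(X,E)$.

*Cities.* Identify $E^M$ with $\mathbb Z_N$, where $N=|E|^M$. For each $i\le m$ and $g\in\mathbb Z_N$, create a *city* $(i,g)$, which is a translated copy of the set of *sites* $Z+W$. Cities are more than $2\alpha$ apart. Each site carries a copy of $X$ as towers.

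*Records.* A *trip* is a triple $(g,g',z)\in\mathbb Z_N^2\times T$. It has $m$ *stops*: site $z_1$ of city $(1,g)$, and site $z_i$ of city $(i,g')$ for each $i\ge2$. Its *test* is the sequence $(e_1,\dots,e_M)$ numbered $g+g'$. Each trip contributes the following records.

- There are $t$ *travelers*. Each consists of $m$ new private towers, one at each stop.
- There are $t'$ *hermits*. Each consists of $m$ new private towers at a site of its own, more than $2\alpha$ from all other sites.
- There are $k$ *witnesses*, divided among the types $(w,j)\in W\times\{1,\dots,M\}$, with more than $t$ of each type. For every stop $i$, a witness of type $(w,j)$ contains the copy of $e_j$ at site $z_i+w$ of that stop's city.

The construction takes polynomial time. Per trip, the travelers and hermits contribute $(t+t')\binom m\ell$ members to $\Omega_\ell$, all distinct. The witnesses contribute at most $qM2^{md}\le\gamma t$.

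*Yes case.* Let $\chi:X\to W$ be the coloring. In each city, form a region for each lattice point $y$. It contains the private towers at $y$ and, for each $w\in W$, the towers of color $w$ at site $y+w$. Each hermit forms its own region. This is a partition of radius at most 1.

Each $e_j$ contains every color, so all $k$ witnesses of a trip support every itemset of its travelers. Hence $\mathrm{conf}_\ell\ge(\sigma_0+\gamma)/(1+\gamma)\ge\sigma_0$ for all $\ell\le m$.

*No case.* Let $R$ have radius at most $\alpha$. At a given site, let $\varphi(A)$ be the fraction of $e\in E$ whose copy there meets the region $A$. Say that $A$ *owns* the site if $\varphi(A)>1-\gamma_1$. Each site has at most one owner.

In a city, call $y\in Z$ *good* if one region owns all the sites $y+W$, and color $y$ by that region. The region has a tower at $y$, so each color class lies in a disc of radius $\alpha$. If $|y-y'|\le2-2h$, the lattice point nearest their midpoint lies in both $y+W$ and $y'+W$. So good points of different colors are more than $2-2h$ apart, and the good points have density at most $1-p$. By (T1), applied for each $(g,g')$, at most a fraction $(1-p)^m+\gamma$ of the trips have only good stops.

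Call a trip *lucky* if, at one of its $mq$ sites $z_i+w$, some region that is not the owner meets the copies of all of $e_1,\dots,e_M$. For a random trip, the test is uniform and independent of any single stop. At each site $\sum_A\varphi(A)\le d$, so
$$\sum_{A\text{ not the owner}}\varphi(A)^M\le d(1-\gamma_1)^{M-1}.$$
Hence at most a fraction $\gamma$ of the trips are lucky.

Now consider the $m$-itemset of a traveler. A supporting record has a tower within $2\alpha$ of each stop. It therefore has the same $g$ and $g'$, and by (T2) the same $z$. So only the $t$ travelers and $k$ witnesses of this trip can support the itemset. If one witness type fails to do so, the support is at most $t+k-(t+1)<k$.

Thus, if the itemset is safe, the region of its $i$th tower meets the copies of all of $e_1,\dots,e_M$ at every site $z_i+w$. The trip is then lucky or has only good stops. The itemset of a hermit is never safe. So $\mathrm{conf}_m(R)$ is at most the left side of (3), which is less than $\sigma$. ∎

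*Proof of Theorem 4:* Let $\alpha=(1-\eta/2)\lambda m/\varepsilon$. For small $\varepsilon$, Lemma 3(a) gives the loss rate
$$p=(1-\eta/4)\lambda/\alpha\ge(1+\eta/4)\,\varepsilon/m.$$
For small $\varepsilon$ we also have $(1-p)^m\le e^{-(1+\eta/4)\varepsilon}<1-\varepsilon$. Both thresholds on $\varepsilon$ depend only on $\eta$. Apply Proposition 1 with $\alpha'=(1-\eta)\lambda m/\varepsilon$. ∎

**Corollary 1.** *Fix $m\ge2$ and $0<\sigma<1$, and let $k$ be part of the input. Unless P = NP, neither $\mathrm{opt}_m(\sigma)$ nor $\mathrm{opt}_{\le m}(\sigma)$ has a polynomial-time constant-factor approximation.*

*Proof:* Every $\alpha$ has a loss rate by Lemma 3(b). Apply Proposition 1 with $\sigma_0$ slightly above $\sigma$. ∎

**Example 1.** Take $m=5$ and the two confidences used in [2], $\sigma_0=0.999$ and $\sigma=0.99$. Algorithm 1 achieves the ratio 1282. By Lemma 3(b) and Proposition 1, the ratio 1104 is NP-hard for large $k$.

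### C. Small $k$ and an exact, contiguous benchmark

The sharp constant used large $k$ and interleaved regions. The order of magnitude needs neither.

**Theorem 5.** *There is an absolute $c>0$ with the following property. Fix $k,m\ge2$ and $0.98\le\sigma<1$ with $cm/(1-\sigma)\ge1$. It is NP-hard to distinguish datasets that have a contiguous, exactly $k^m$-anonymous generalization of radius at most 1 from datasets with $\mathrm{opt}_m(\sigma)>cm/(1-\sigma)$.*

*Proof:* Let $(X,E)$ be a family of triples with gap $\gamma_0$. Put $c=\gamma_0/600$ and $J=\lfloor6cm/(1-\sigma)\rfloor$, so that $J/3\ge cm/(1-\sigma)$. Let $s=m^2$, and let $t$ be a large constant.

*Construction.* A *street* has clumps $H_0,\dots,H_J$. The clump $H_j$ consists of $t$ towers on the horizontal axis, within $1/10$ of $(j,0)$. For $1\le j\le J$, the street also has a copy $X_j$ of $X$ on the vertical line through $(j-\frac12,0)$, within $1/10$ of the axis. Place $s$ streets more than $J$ apart.

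For every choice $u$ of a pair $(j_i,e_i)\in\{1,\dots,J\}\times E$ in each street $i$, create a tiny collinear clump $C_u$ of $2st$ towers, more than $J$ from everything else. Add a record $D_u$ consisting of $C_u$ and, in each street $i$, the clumps $H_{j_i-1}$ and $H_{j_i}$. Add $k$ identical witnesses, consisting of one tower of $C_u$ and, in each street $i$, the copy of $e_i$ in $X_{j_i}$.

*Yes case.* Take a red and blue coloring with no monochromatic triple. Make each clump a region. Join the red towers of $X_j$ to $H_{j-1}$ and the blue ones to $H_j$. Then $D_u$ and its witnesses meet exactly the same regions, so every itemset in a record is safe. The radius is at most 1.

The regions are contiguous. Consecutive towers of a clump are Voronoi neighbors. Each tower of $X_j$ is a neighbor of the nearest tower in either adjacent clump, because the disc through the two that is tangent to the vertical line contains no other tower.

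*No case.* Let $R$ have radius at most $J/3$. In one street, choose $j$, $e$ and $v\in H_{j-1}\cup H_j$ uniformly. Call $v$ *exposed* if $R(v)$ misses the copy of $e$ in $X_j$.

This has probability at least $p=\gamma_0/(2J)$. To see this, pick a uniform $v_j$ from each $H_j$. The towers $v_0$ and $v_J$ lie in different regions, so some $v_{j-1}$ and $v_j$ do. For this $j$, color $X_j$ by membership in $R(v_j)$. At least a fraction $\gamma_0$ of the triples are monochromatic, and each of those misses $R(v_{j-1})$ or $R(v_j)$.

Now draw $u$ uniformly, and draw $m$ independent uniform towers of $D_u$. Each lies in $C_u$ with probability $1/2$, and otherwise in a uniform street. With probability at least $1/4$, at least one lies in $C_u$ and at least $m/2$ lie in streets. Given this, those streets are distinct with probability at least $1/2$.

Conditioned on any such pattern, the street towers are exposed independently. An itemset with a tower of $C_u$ and an exposed tower is supported by $D_u$ alone. Since $50(1-\sigma)\le pm\le100(1-\sigma)\le2$, the draw is of this kind with probability at least
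$$\tfrac18\big(1-e^{-pm/2}\big)\ge pm/32>\tfrac32(1-\sigma).$$
These unsafe itemsets are distinct for distinct $u$. Repeated draws have probability at most $1/(4t)$. For each $u$, the witnesses add at most $\binom{3s+1}m$ itemsets to the $\binom{4st}m$ of $D_u$. So for a large enough constant $t$, we have $\mathrm{conf}_m(R)<\sigma$. ∎

## VII. CONCLUSION

Giving up a fraction $\varepsilon$ of the confidence turns a problem with no constant-factor approximation into one with ratio $O(m/\varepsilon)$. For a single itemset size $m\ge2$, with $\sigma_0<1$ and large $k$, the best ratio is $(4/\sqrt3+o(1))\,m/\varepsilon$ as $\varepsilon\to0$, unless P = NP. A hexagonal grid attains it.

These are worst-case results for the largest radius, and they do not exclude much better behavior on real call records. We have not determined the leading constant for small $k$, for $\sigma_0=1$, for a contiguous benchmark, or for all sizes at once.
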